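# Limits of Ljung–Box tuning for serial correlation with dynamic backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Xie and Rahnev estimate an autoregressive coefficient together with an unknown background by total variation constrained least squares, choosing the variation budget that maximizes a Ljung–Box $p$-value. We determine how accurate this procedure can be. The setting is a stable AR(1) series of length $T$, with i.i.d. sub-Gaussian noise and a bounded background of total variation at most $V$. The $p$-value is maximized over budgets in $[0,\bar\delta]$, where $1\lesssim V\ll\bar\delta\ll T/\log^3T$.

With one lag, as proposed, the worst-case error does not tend to zero at any negative coefficient once $V\gg T^{1/4}$. At coefficient zero it has exact order $(V/T)^{1/3}$. At positive coefficients other than $1/2$, and at all coefficients when two or more lags are used, the error is $O_p\{T^{-1/2}+(V/T)^{2/3}\}$. For well-separated jumps and $V\gg T^{1/4}$ we compute the leading bias with its constant. It shows that, for any fixed number of lags, the exponent $2/3$ cannot be improved, except possibly at one coefficient. A different tuning rule attains $O_p(T^{-1/2}+V\log T/T)$, which is minimax up to logarithms for Gaussian noise.

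## 1 Introduction

A drifting mean and serial correlation leave similar traces in a time series. In a reaction-time experiment, for example, practice and fatigue move the mean, while the scientific question concerns the dependence between trials. Removing too little drift inflates the estimated correlation, and removing too much deflates it. A method that fits the drift must therefore decide how much to remove.

Wei, Xie and Rahnev (2021) fit the drift and the autoregression jointly, under a budget on the total variation of the drift. They select the budget whose residuals look whitest to the Ljung–Box test. Their error bound is never smaller than the budget, and it does not use the selection rule. *This leaves open whether the tuned estimator is consistent, and what the best guarantee for it is.*

We study these questions in their main model,
$$x_i=f_i+\alpha x_{i-1}+\varepsilon_i,\qquad i=1,\dots,T,\tag{1}$$
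where $|\alpha|<1$, the noise is i.i.d. sub-Gaussian, and the deterministic background $f$ is bounded with total variation at most $V$. Suppose the test uses $H$ lags, the search runs over $[0,\bar\delta]$, and $T^{1/4}\ll V\ll\bar\delta\ll T/\log^3T$. We prove that the worst-case error over backgrounds is as follows.

| Lags | Coefficient | Worst-case error |
|---|---|---|
| $H=1$ | $\alpha<0$ | does not tend to zero |
| $H=1$ | $\alpha=0$ | exact order $(V/T)^{1/3}$ |
| $H=1$ | $\alpha>0$, $\alpha\ne1/2$ | exact order $(V/T)^{2/3}$ |
| $H=1$ | $\alpha=1/2$ | larger order than $(V/T)^{2/3}$ |
| $H\ge2$ | all but one value $\alpha_H$ | exact order $(V/T)^{2/3}$ |

The published rule is $H=1$, and it fails on simple examples. Take $\alpha=-1/2$, unit noise variance, and a background that alternates regularly between $\pm1$, with $V$ in the range above. With probability tending to one the selected fit has $p$-value exactly $1$, yet the estimate converges to $-1/5$.

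We also find which budget the rule ought to select. For well-separated jumps, the leading bias vanishes exactly when the budget is $3/2$ times the true total variation, whatever the coefficient.

Section 2 describes the procedure. Section 3 states the upper and lower bounds and outlines the proofs. Section 4 gives a better tuning rule, and Section 5 summarizes. Complete proofs are in the appendices.

### 1.1 Related work

For total variation denoising, the order $(V/T)^{2/3}$ of the squared error in the *background* goes back to Mammen and van de Geer (1997). They and Davies and Kovac (2001) developed the taut string description of the estimator. Lifshits and Setterqvist (2015) proved a law of large numbers for the energy of the Brownian taut string, and Lifshits and Podchishchailov (2024) found its constant. We use that law as an input.

The two biases that compete in our expansion have classical counterparts. Rice (1986) showed that smoothing bias enters the parametric part of a partial spline fit. Nickell (1981) computed the downward bias caused by fitting many intercepts in an autoregression. Box and Pierce (1970) showed how fitting an autoregression constrains its residual autocorrelations. Residual whiteness is also used to choose penalties in imaging (Almeida and Figueiredo, 2013). We know of no earlier consistency theorem, counterexample or rate for the coefficient selected by the rule studied here.

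Difference-based methods avoid fitting the background (Hall and Van Keilegom, 2003; Chakar et al., 2017; Gallagher et al., 2021; Liu et al., 2025). The estimator of Gallagher et al. is root-$T$ consistent with $o(\sqrt T)$ bounded mean shifts. Our lower bounds thus separate Ljung–Box tuning polynomially from differencing. The rule of Section 4 borrows the differencing idea, and we do not claim that it beats those methods. Its optimality proof uses moment matching, as in Wang et al. (2008). Related lower bounds for a noise variance appear in Comminges et al. (2021) and Kotekal and Gao (2024).

## 2 The method under study

### 2.1 Total variation constrained least squares

Write $\mathrm{TV}(\phi)=\sum_{i<T}|\phi_{i+1}-\phi_i|$. For a budget $\delta\ge0$, let
$$(\hat\alpha_\delta,\hat f_\delta)\in\arg\min_{a\in\mathbb R,\ \mathrm{TV}(\phi)\le\delta}\ \sum_{i=1}^T(x_i-ax_{i-1}-\phi_i)^2.\tag{2}$$
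We use the closed constraint so that the minimum is attained. All results hold for every minimizer. The residuals $r_i=x_i-\hat\alpha_\delta x_{i-1}-\hat f_{\delta,i}$ are unique and sum to zero.

### 2.2 Hyperparameter tuning

The statistic of Ljung and Box (1978), with a fixed number $H$ of lags, is
$$Q_H(\delta)=T(T+2)\sum_{k=1}^H\frac{(\gamma_k/\gamma_0)^2}{T-k},\qquad \gamma_k=\frac1T\sum_{i>k}r_ir_{i-k}.\tag{3}$$
We call a budget *selected* if it minimizes $Q_H$, equivalently maximizes the $p$-value, over $[0,\bar\delta]$. Wei, Xie and Rahnev take $H$ equal to the autoregressive order, so $H=1$ here. They approximate the maximizer by a grid or golden-section search on a user-chosen interval.

## 3 Sharp bounds for AR(1) sequences

### 3.1 Main insight: what the test measures

Let $\lambda$ be the largest absolute partial sum of the residuals. It is the Lagrange multiplier of (2). Uniformly over the budget,
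$$\gamma_1\approx-\frac{\hat\alpha(\hat\alpha-\alpha)}{1+\alpha}-\frac{\lambda\delta}T,\qquad \gamma_2-\gamma_1\approx\frac{(1-\alpha\hat\alpha)(\hat\alpha-\alpha)}{1+\alpha},\tag{4}$$
with remainders $O_p\{T^{-1/2}+(V+\delta)\log T/T\}$.

Thus $\gamma_1$ mixes the estimation error with a shrinkage term of fixed sign. If $\alpha<\hat\alpha<0$, the two terms can cancel however long the series is. If $\alpha=0$, the error enters only through its square. The difference $\gamma_2-\gamma_1$ has neither defect.

### 3.2 Preliminaries

The procedure is scale equivariant, so we take the noise to have mean zero and variance one. Its law is fixed. Fix $M>0$, assume $|x_0|\le M$, and let
$$\mathcal F(V)=\{f\in\mathbb R^T:\|f\|_\infty\le M,\ \mathrm{TV}(f)\le V\}.$$
The background, $V$ and $\bar\delta$ may depend on $T$. Throughout we assume
$$\inf_TV>0,\qquad V=o(\bar\delta),\qquad\bar\delta=o(T/\log^3T).\tag{5}$$
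Put $v=V/T$, $c_*=\pi^2/24$ and $\omega_k=(1+\alpha)\alpha^{k-1}$, with $0^0=1$. Statements about selected budgets hold simultaneously for all of them, unless we say otherwise.

A background $f\in\mathcal F(V)$ is *separated* if $\mathrm{TV}(f)=V$ and each maximal constant run has length at least $c_0/v$, for a fixed $c_0>0$.

The *square wave* with amplitude $A$ and $s$ jumps starts at $A$ and changes sign after times $m,3m,\dots,(2s-1)m$, where $m=\lfloor T/(2s)\rfloor$. It is separated, with $V=2As$, whenever $A\le M$ is bounded away from zero.

### 3.3 Upper bound

**Theorem 1 (Upper bound on the coefficient error).** *The following hold uniformly over $f\in\mathcal F(V)$.*

*(i) If $2V\le\delta\le\bar\delta$, then $\hat\alpha_\delta-\alpha=O_p\{T^{-1/2}+(\delta/T)^{2/3}\}$.*

*(ii) If $H\ge2$, or if $H=1$ and $\alpha\in(0,1)\setminus\{1/2\}$, then selected budgets satisfy $\hat\alpha_\delta-\alpha=O_p(T^{-1/2}+v^{2/3})$.*

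*(iii) If $H=1$ and $\alpha=0$, then selected budgets satisfy $\hat\alpha_\delta=O_p(v^{1/3})$.*

### 3.4 Lower bound

For $u>0$ define
$$b(u)=c_*^{1/3}(1+\alpha)\frac{1-2u}{u^{1/3}},\qquad J_H(u)=u^{-2/3}\sum_{k=1}^H\{\omega_k+(3-2\omega_k)u\}^2.$$

**Theorem 2 (Exact bias).** *Let $f$ be separated and $V/T^{1/4}\to\infty$. The following limits hold in probability.*

*(i) If $\delta=(1+u)V$ with $u>0$ fixed, then $(\hat\alpha_\delta-\alpha)/v^{2/3}\to b(u)$.*

*(ii) Let $H\ge2$, or let $H=1$ and $\alpha\in[0,1)\setminus\{1/2\}$. Then $J_H$ has a unique minimizer $u_H$, and selected budgets satisfy*
$$\delta/V\to1+u_H,\qquad(\hat\alpha_\delta-\alpha)/v^{2/3}\to b(u_H).$$
*The limit $b(u_H)$ vanishes only at the unique solution $\alpha=\alpha_H$ in $(-1,1)$ of $\sum_{k\le H}\omega_k=H$.*

*(iii) If $H=1$ and $\alpha=1/2$, then selected budgets satisfy $(\hat\alpha_\delta-\alpha)/v^{2/3}\to-\infty$.*

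The first two exceptional values are $0$ and $\sqrt2-1$. In the cases of Theorem 1(ii) with $\alpha\ne\alpha_H$, it follows that the tuned estimator is root-$T$ consistent over $\mathcal F(V)$ if and only if $V=O(T^{1/4})$.

For one lag,
$$u_1=\frac{1+\alpha}{2-4\alpha}\quad(0\le\alpha<\tfrac12),\qquad u_1=\frac{1+\alpha}{2\alpha-1}\quad(\tfrac12<\alpha<1).$$
Hence $u_1>1/2$ for these positive coefficients, and the bias is downward. All eight Ljung–Box averages in Table 1 of Wei, Xie and Rahnev also lie below the truth, although their random-walk backgrounds are not separated.

**Theorem 3 (Failure of the one-lag rule).** *Let $H=1$.*

*(i) Let $\alpha<0$. Fix $A\in(0,M]$ such that $\beta=A^2(1+\alpha)/(1-\alpha)$ is less than $|\alpha|$. Let $f$ be the square wave with amplitude $A$ and $s\ge1$ jumps, and let $V=2As$. With probability tending to one, some budget has $p$-value exactly $1$, and it can be chosen so that*
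$$\hat\alpha_\delta\to\frac{\alpha+\beta}{1+\alpha\beta}>\alpha\quad\text{in probability.}$$
*If $V/T^{1/4}\to\infty$, every selected budget has this limit. If $V/T^{2/5}\to\infty$, so does every maximizer of the $p$-value over a grid of fixed mesh on $[0,\bar\delta]$.*

*(ii) Let $\alpha=0$. There are $c>0$ and backgrounds in $\mathcal F(V)$ such that, with probability tending to one, every selected budget has $\hat\alpha_\delta\ge cv^{1/3}$.*

By (i), a single jump already produces an inconsistent fit with a perfect $p$-value. By (ii), independent observations with $V=1$ can yield a spurious positive correlation of order $T^{-1/3}$.

### 3.5 Proof outline

Use the normalized inner product $\langle a,a'\rangle=T^{-1}\sum_ia_ia_i'$ and its norm $\|\cdot\|$. Put
$$d=\delta/T,\qquad D=d+v,\qquad w=v^{2/3},\qquad L=\log T.$$
By (5), $D\to0$ and $DL=o(D^{2/3})$ uniformly in $\delta$.

Write $x_i=\mu_i+\xi_i$, where $\xi_i=\sum_{j=1}^i\alpha^{i-j}\varepsilon_j$ and $\mu_i$ is deterministic. Let $S$ be the lag operator with zero padding, and let $\mu^-=(\mu_0,\dots,\mu_{T-1})$. Dropping the subscript $\delta$, set $B=\hat\alpha-\alpha$ and $\kappa=1-B/(1-\alpha)$. The residual splits into a noise part and a slowly varying part:
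$$r=n+g,\qquad n=\xi-\hat\alpha S\xi,\qquad g=f_B-\hat f,\qquad f_B=f-B\mu^-.\tag{6}$$
We track four scalars,
$$P=\langle\varepsilon,g\rangle,\qquad G=\|g\|^2,\qquad F=\langle r,f\rangle,\qquad\Lambda=\lambda d.$$

Positive constants $c,C$ do not depend on $T$, $f$ or $\delta$. The next two propositions also allow $\alpha$ to vary in a compact subset of $(-1,1)$.

**Proposition 1 (Identities along the path).** *There are a random variable $\tau\ge T^{-1/2}$ with $\mathbb E\tau^2\le C/T$, and events $\mathcal A_T$ whose probabilities tend to one uniformly over $\mathcal F(V)$, with the following properties. On $\mathcal A_T$ we have $\tau\le T^{-1/2}L$. Moreover, with $\zeta=\tau+DL$, for all $\delta\in[0,\bar\delta]$ and $1\le k\le\max(H,2)$,*
$$B=(1+\alpha)(P+F)+O(\zeta),\tag{7}$$
$$\Lambda+G=\kappa(F-P)+O(DL),\tag{8}$$
$$\gamma_k=\frac{B}{1-\alpha^2}\{1-\hat\alpha-\alpha^{k-1}(1-\alpha\hat\alpha)\}-\Lambda+O(\zeta),\tag{9}$$
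$$|P|\le C(D^{1/3}G^{1/2}+D^{2/3}),\qquad|F|\le\lambda v,\qquad F=\langle g,f\rangle+O(\zeta),\tag{10}$$
$$c\le\kappa\le1+o(1),\quad G\le C,\quad\lambda\ge cD^{-1/3},\quad\gamma_0=1+\frac{B^2}{1-\alpha^2}+G+o(1),\tag{11}$$
$$\Lambda+\frac G2\le\min\Big\{\kappa\lambda v,\ \frac{\kappa B}{1+\alpha}+C\tau\Big\}+CD^{2/3}.\tag{12}$$
*In two special cases we also have*
$$\gamma_1=-\{1+o(1)\}B^2-\Lambda+o(D^{2/3})\qquad\text{if }\alpha=0,\tag{13}$$
$$P=O(\zeta),\qquad\|g\|\le\kappa\|f\|+O(v^{1/2}+\tau)\qquad\text{if }\delta=0.\tag{14}$$

Identity (9) gives (4) with remainders $O(\zeta)$. The bounds on $\kappa$ say that $\alpha-o(1)\le\hat\alpha\le1-c$.

From here the analysis of (2) is deterministic. A *sequence* means values $T\to\infty$, each with a background, an outcome in $\mathcal A_T$ and a budget.

**Proposition 2 (Exact expansion).** *Consider a sequence with $\lambda=O(D^{-1/3})$, along which either $v=o(d)$ or $f$ is separated. Let $\mathcal E=c_*/\lambda^2$. Then $\mathcal E\asymp D^{2/3}$ and*
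$$\begin{aligned}\Lambda&=\lambda v+\mathcal E+o(\mathcal E),\\ B&=(1+\alpha)(\lambda v-2\mathcal E)+o(\mathcal E)+O(\tau),\\ \gamma_k&=-\omega_k\lambda v-(3-2\omega_k)\mathcal E+o(\mathcal E)+O(\tau).\end{aligned}\tag{15}$$
*The condition $\lambda=O(D^{-1/3})$ holds in each of these cases:*

*(a) $\liminf d/v>1$;*

*(b) $f$ is separated, $B\to0$, and $|\gamma_1|+\tau=O(w)$.*

The term $\lambda v$ comes from shrinking true jumps. The term $\mathcal E$ is the energy of the taut string through the noise. We obtain both by evaluating the dual of (2) and differentiating its value in $\lambda$.

## 4 Extension to a different tuning rule

The second identity in (4) suggests increasing the budget until the first two residual autocovariances meet. Let $\tilde\delta$ be the smallest $\delta\in[0,\bar\delta]$ with $\gamma_1\ge\gamma_2$, or $\bar\delta$ if there is none.

**Theorem 4 (A near-minimax rule).**

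*(i) Uniformly over $f\in\mathcal F(V)$ and over $\alpha$ in compact subsets of $(-1,1)$,*
$$\hat\alpha_{\tilde\delta}-\alpha=O_p(T^{-1/2}+v\log T).$$

*(ii) Let the noise be Gaussian and $x_0=0$. There is $c>0$ such that, for $h=cv/\log^4T$ and large $T$, every estimator $\check\alpha$ satisfies*
$$\max_{\alpha\in\{0,h\}}\ \sup_{f\in\mathcal F(V)}\mathrm{pr}(|\check\alpha-\alpha|\ge h/2)\ge1/3.$$

The term $T^{-1/2}$ is unavoidable for Gaussian noise even when $f=0$. The polynomial losses in Theorems 2 and 3 are therefore due to the choice of budget.

## 5 Summary

Under (5), the accuracy of one-lag Ljung–Box tuning changes at $\alpha=0$ and at $\alpha=1/2$. A second lag guarantees consistency. However, for $V\gg T^{1/4}$ no fixed number of lags improves on the worst-case order $(V/T)^{2/3}$, except possibly at one coefficient. Equating the first two residual autocovariances removes this barrier.

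We have not determined the exact worst-case rate for $H=1$ at $\alpha=1/2$, or for $H\ge2$ at $\alpha_H$. Our results also do not cover higher autoregressive orders, budgets proportional to $T$, or searches that stop at a local maximum of the $p$-value.

## Appendix A. Background knowledge

### A.1 Cited results

Let $W$ be a standard Wiener process.

*Taut string energy* (Lifshits and Setterqvist, 2015; Lifshits and Podchishchailov, 2024). Let $I(t,l)$ be the minimum of $\int_0^t(h')^2$ over absolutely continuous $h$ with $h(0)=0$, $h(t)=W(t)$ and $|h-W|\le l$ on $[0,t]$. Then $I(t,1)/t\to\pi^2/24$ almost surely. The second paper states the constant as $\pi^2/(6\rho^2)$ for a strip of full width $\rho$.

*Strong approximation* (Komlós, Major and Tusnády, 1976). Let the $\varepsilon_i$ be i.i.d. with mean zero, variance one and a moment generating function that is finite near zero. They can be coupled with $W$ so that $\max_{j\le T}|\sum_{i\le j}\varepsilon_i-W(j)|\le C\log T$ with probability tending to one.

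### A.2 Elementary facts

Write $\mathrm{tv}=\mathrm{TV}/T$, $(\nabla a)_i=a_i-a_{i-1}$, $|a|_*=\max_j|\sum_{i\le j}a_i|$, and
$$K_l=\Big\{a\in\mathbb R^T:\sum_ia_i=0,\ |a|_*\le l\Big\}.$$
If $a$ has sum zero and partial sums $U_j$, summation by parts gives
$$\langle a,\phi\rangle=-\frac1T\sum_{j<T}U_j(\phi_{j+1}-\phi_j),\qquad\max_{\mathrm{tv}(\phi)\le d}\langle a,\phi\rangle=|a|_*d.\tag{A1}$$
If $|a-a'|_*\le h$, then $a-a'$ minus its mean lies in $K_{2h}$. Hence
$$\mathrm{dist}(a,K_{l+2h})\le\mathrm{dist}(a',K_l)+h/T.\tag{A2}$$

Let $z=(x_0,\dots,x_{T-1})=S\xi+\mu^-$. Program (2) projects $x$ onto the closed convex set $\mathcal C_\delta=\{az+\phi:a\in\mathbb R,\ \mathrm{TV}(\phi)\le\delta\}$. These sets contain zero and vary continuously in Hausdorff distance. So $\|r\|\le\|x\|$, and $r$ is continuous in $\delta$. The optimality conditions are
$$\langle r,\mathbf 1\rangle=\langle r,z\rangle=0,\qquad\langle r,\hat f\rangle=\max_{\mathrm{tv}(\phi)\le d}\langle r,\phi\rangle=\Lambda.\tag{A3}$$
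The entries of $\hat f$ lie between the extreme entries of $x-\hat\alpha z$, since otherwise clipping would improve the fit without increasing the variation.

The recursions for $\xi$ and $\mu$ give $(1-\alpha)S\xi=\varepsilon-\nabla\xi$ and $(1-\alpha)\mu^-=f-\nabla\mu$. Therefore
$$n=\kappa\varepsilon+(1-\kappa)\nabla\xi,\qquad f_B=\kappa f+(1-\kappa)\nabla\mu.\tag{A4}$$
Finally $\|\mu\|_\infty\le C$. Also $\sum_i|\nabla\mu_i|\le CV$, because $\nabla\mu_i=\nabla f_i+\alpha\nabla\mu_{i-1}$ for $i\ge2$.

## Appendix B. Proofs

Except in the proofs of Lemma 1 and Theorem 4(ii), we work on $\mathcal A_T$ with $T$ large. When $V/T^{1/4}\to\infty$ we have $T^{-1/2}=o(w)$, and we shrink $\mathcal A_T$ so that $\tau=o(w)$ on it.

### B.1 Proof of Theorem 1

We first derive the theorem from the two propositions.

(i) Let $d\ge2v$. Since $\kappa\le3/2$, the first bound in (12) gives $\Lambda+G\le CD^{2/3}$. By (10), $|P|+|F|\le CD^{2/3}$. Then (7) and (9) give
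$$|B|+|\gamma_k|\le C(D^{2/3}+\tau).\tag{B1}$$

(ii) By (11), $1/2\le\gamma_0\le C$. Comparison with $\delta=2V$ shows that every selected budget satisfies
$$\max_{1\le k\le H}|\gamma_k|\le C(w+\tau).\tag{B2}$$
Along any sequence with $D^{2/3}/(w+\tau)\to\infty$ we have $v=o(d)$, so Proposition 2 gives
$$\gamma_k=-\{3-2\omega_k+o(1)\}\mathcal E,\qquad\mathcal E\asymp D^{2/3}.\tag{B3}$$
Here $3-2\omega_1=1-2\alpha$, and $3-2\omega_2=3/2$ when $\alpha=1/2$. Unless $(H,\alpha)=(1,1/2)$, such a sequence violates (B2). Apart from that case, selected budgets therefore satisfy
$$D^{2/3}\le C(w+\tau),\qquad\text{and so}\quad\zeta\le C(w+\tau).\tag{B4}$$

If $H\ge2$, the second identity in (4) proves the claim, because $1-\alpha\hat\alpha\ge1-|\alpha|$. If $H=1$ and $\alpha>0$, then $\hat\alpha\ge\alpha/2$, and the first identity in (4) gives $B\le C(w+\tau)$. The second bound in (12) gives $B\ge-C(w+\tau)$.

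(iii) Note that $\tau^2=o(w)$. At $\delta=2V$, the bounds of part (i) and (13) give $|\gamma_1|\le Cw$, so a bound of this form holds at selected budgets. At such a budget the remainder $o(D^{2/3})$ in (13) is $o(w)$ if $d<v$. If $d\ge v$ it is $o(\Lambda)$, by (11). In both cases $B^2\le Cw$. ∎

#### Proof of Proposition 1

Define
$$\tau=T^{-1/2}+|\langle\varepsilon,\mathbf 1\rangle|+|\langle\varepsilon,f\rangle|+\max_{0\le j,k\le H+2}\Big|\langle S^j\xi,S^k\xi\rangle-\frac{\alpha^{|j-k|}}{1-\alpha^2}\Big|.$$
By (5), we can choose $l_0$ with $L\ll l_0\ll(T/\bar\delta)^{1/3}$. The next lemma defines $\mathcal A_T$.

**Lemma 1.** *We have $\mathbb E\tau^2\le C/T$. With probability tending to one, $\tau\le T^{-1/2}L$ and the following hold:*

*(a) $|\sum_{i\in\mathcal I}\varepsilon_i|\le C\sqrt{|\mathcal I|L}$ for every interval $\mathcal I\subset\{1,\dots,T\}$;*

*(b) $l^2\,\mathrm{dist}(\varepsilon,K_l)^2=c_*+o(1)$, uniformly over $l_0\le l\le T^{2/5}$.*

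By (a), $\|\varepsilon\|_\infty+\|\xi\|_\infty\le C\sqrt L$. By (b) with $l=D^{-1/3}$ and (A1), every vector $\phi$ satisfies
$$|\langle\varepsilon,\phi\rangle|\le CD^{1/3}\|\phi\|+D^{-1/3}\mathrm{tv}(\phi).\tag{B5}$$
For fixed $j,k$ and all vectors $a,\phi$, shifting indices gives
$$|\langle S^ja,S^k\phi\rangle-\langle a,\phi\rangle|\le C\|a\|_\infty\{\mathrm{tv}(\phi)+\|\phi\|_\infty/T\}.\tag{B6}$$

*Step 1: boundedness.* We have $\mathrm{tv}(g)\le C(1+|B|)D$ and $\|g\|_\infty\le C(1+|B|)\sqrt L$. By (A4), (B5) and (B6), $\langle n,g\rangle=o(1+B^2+G)$. The definition of $\tau$ gives
$$\|n\|^2=1+\frac{B^2}{1-\alpha^2}+O\{\tau(1+B^2)\}.$$
Since $\|n+g\|\le\|x\|\le C$, we obtain $B^2+G\le C$ and the formula for $\gamma_0$.

It follows that (B6) is $O(DL)$ whenever $a\in\{\xi,n,g\}$ and $\phi\in\{f,g\}$. Also $\langle r,\nabla\mu\rangle=O(DL)$. Now (10) follows from (B5), (A1) and (A4).

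*Step 2: the identities.* The equation $\langle r,z\rangle=0$ reads
$$(1-\alpha)\langle n,S\xi\rangle=-\langle g,\varepsilon-\nabla\xi\rangle-\langle r,f-\nabla\mu\rangle=-(P+F)+O(DL).\tag{B7}$$
As $\langle n,S\xi\rangle=-B/(1-\alpha^2)+O(\tau)$, this gives (7). Next, (A3) and (A4) give
$$\Lambda=\langle r,f_B\rangle-\langle r,g\rangle=\kappa F-\kappa P-G+O(DL),$$
which is (8). By (B6) and (8),
$$\gamma_k=\langle n,S^kn\rangle+2\kappa P+G+O(DL)=\langle n,S^kn\rangle+\kappa(P+F)-\Lambda+O(DL).\tag{B8}$$
For $k\ge1$,
$$\langle n,S^kn\rangle=-\frac{\alpha^{k-1}B(1-\alpha\hat\alpha)}{1-\alpha^2}+O(\tau).$$
Substituting this and (7) into (B8) proves (9).

By (10), $2|\kappa P|\le G/2+CD^{2/3}$. Once $\kappa>0$ is known, (12) follows from (8), using $F\le\lambda v$ for the first bound and (7) for the second.

*Step 3: the range of $\kappa$.* Since $P=o(1)$, (7) and (10) give $B^2\le CG+o(1)$. Equations (7) and (8) give $\kappa B=(1+\alpha)(\Lambda+G)+o(1)$. Thus $B^2\le C_1\kappa B+o(1)$ for a constant $C_1>0$. Substituting $\kappa=1-B/(1-\alpha)$ yields
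$$-o(1)\le B\le(1-\alpha)\frac{C_1}{1-\alpha+C_1}+o(1).$$
Hence $c\le\kappa\le1+o(1)$.

*Step 4: the multiplier.* By (A4), $|n-\kappa\varepsilon|_*\le C\sqrt L$. Lemma 1(b) and (A2) therefore give
$$\mathrm{dist}(n,K_l)^2=\{1+o(1)\}\kappa^4c_*/l^2\qquad\text{whenever }l\asymp D^{-1/3}.\tag{B9}$$
Suppose $\lambda\le\theta D^{-1/3}$ for a fixed $\theta\in(0,1]$. As $r\in K_\lambda$ and $G=\|r-n\|^2$, (B9) gives $G\ge c\theta^{-2}D^{2/3}$. But (12) gives $G\le CD^{2/3}$. This is impossible for small $\theta$, which completes (11).

*Step 5: the special cases.* If $\alpha=0$, then $\kappa=1-B$ and $\langle n,Sn\rangle=\langle n,S\xi\rangle+O(|B|\tau)$. By (B7), (B8) and (7),
$$\gamma_1=-B(P+F)-\Lambda+O(|B|\tau+DL)=-B^2-\Lambda+O(|B|\tau+DL).$$
Since $\tau=o(D^{1/3})$, this proves (13).

If $\delta=0$, then $\hat f$ is constant and $r$ has mean zero, so $g=f_B-\langle f_B+n,\mathbf 1\rangle\mathbf 1$. Now (14) follows from (A4), $\langle n,\mathbf 1\rangle=O(\tau)$ and $\|\nabla\mu\|^2\le Cv$. ∎

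#### Proof of Proposition 2

For separated $f$ and a positive integer $N\le c_0/(2v)$, define the *tent sequence* $\chi_0,\dots,\chi_T$ as follows. It equals $-\mathrm{sign}(f_{j+1}-f_j)$ at each jump location $j$, goes linearly to zero at distance $N$ from $j$, and vanishes elsewhere. The tents do not overlap, $\chi_0=\chi_T=0$, and $|\nabla\chi|\le1/N$.

*Sufficiency of (a) and (b).* Case (a) follows from the first bound in (12) and $\kappa\le1+o(1)$.

In case (b), $\kappa\to1$, and $G\to0$ by (12). Take $N=\lfloor c_0/(2v)\rfloor$ and $a=\nabla\chi$. Then $a\in K_1$, $\langle a,f\rangle=v$ and $\|a\|_\infty\le Cv$. Hence
$$d\ge\langle a,\hat f\rangle=\langle a,f_B\rangle-\langle a,g\rangle\ge v(\kappa-Cv-C\sqrt G)=\{1-o(1)\}v.$$
Suppose $\lambda D^{1/3}\to\infty$ along a subsequence. Then $D^{2/3}=o(\Lambda)$ and $|F|\le\{1+o(1)\}\Lambda$. By (12) and (10), $G=O(\Lambda)$ and $P=o(\Lambda)$. Equations (4) and (7) give
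$$\gamma_1=-\hat\alpha(P+F)-\Lambda+O(\zeta)\le-\{1-|\alpha|-o(1)\}\Lambda.$$
This contradicts $\gamma_1=O(w)$.

*The expansion.* By (11), $\lambda\asymp D^{-1/3}$. By (12) and (10), the quantities $\Lambda,G,P,F$ are all $O(\mathcal E)$. So $B=O(\mathcal E+\tau)$ and $\kappa\to1$. Define
$$\Psi(a)=\tfrac12\|a-n\|^2-\langle a,f_B\rangle,\qquad\psi(l)=\min_{a\in K_l}\Psi(a).$$
For $l\asymp\lambda$ and $a\in K_l$, (B9) and (A1) give
$$\|a-n\|^2\ge c_*/l^2-o(\mathcal E),\qquad\langle a,f_B\rangle=\langle a,f\rangle+o(\mathcal E)\le lv+o(\mathcal E).\tag{B10}$$
The next lemma says that both bounds can be attained at once.

**Lemma 2.** *For $l\asymp\lambda$, $\psi(l)=c_*/(2l^2)-lv+o(\mathcal E)$.*

The gradient of $\Psi$ at $r$ is $-\hat f$. By convexity, (A1) and (A3), every $a\in K_l$ satisfies
$$\Psi(a)\ge\Psi(r)-\langle\hat f,a-r\rangle\ge\Psi(r)-d(l-\lambda).$$
In particular $\psi(\lambda)=\Psi(r)$. Take $l=(1+\theta)\lambda$ with fixed $|\theta|\le1/2$. Lemma 2 gives
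$$\theta(\Lambda-\lambda v-\mathcal E)\ge-C\theta^2\mathcal E-o(\mathcal E).$$
Letting $\theta\to0$ from both sides proves the formula for $\Lambda$.

Since $\Psi(r)=\mathcal E/2-\lambda v+o(\mathcal E)$, both inequalities in (B10) are asymptotic equalities at $a=r$. That is, $G=\mathcal E+o(\mathcal E)$ and $F=\lambda v+o(\mathcal E)$. Now (8) gives $P=-2\mathcal E+o(\mathcal E)$. Substitution in (7) and (9) proves (15). ∎

#### Proofs of the lemmas

*Proof of Lemma 1.* Each centred term in $\tau$ has mean $O(1/T)$ and variance $O(1/T)$. This is because $f$ is bounded, the noise has a fourth moment, and the coefficients of $\xi$ decay geometrically. The claims about $\tau$ follow. Part (a) is a sub-Gaussian tail bound with a union bound over intervals.

For (b), let $Z_i=W(i)-W(i-1)$ and $X_l=l\,\mathrm{dist}(Z,K_l)$. With probability tending to one, $W$ stays within $C\sqrt L$ of its linear interpolant on $[0,T]$. Restricting a continuous string to the integers, and interpolating a discrete one, then gives
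$$I(T,l+C\sqrt L)\le T\,\mathrm{dist}(Z,K_l)^2\le I(T,l).$$
By Brownian scaling, $I(T,l)$ has the law of $I(T/l^2,1)$. Hence $X_l\to\sqrt{c_*}$ in probability along every deterministic sequence $l\in[l_0/2,2T^{2/5}]$.

The Gaussian Poincaré inequality gives $\mathrm{Var}(X_l)\le l^2/T$. So $\mathbb EX_l\to\sqrt{c_*}$ uniformly on that interval. On a geometric grid of any fixed ratio, these variances sum to $O(T^{-1/5})$, and Chebyshev's inequality gives uniform convergence on the grid. The distance is monotone in $l$, so letting the ratio tend to one extends the convergence to the interval. Strong approximation and (A2) transfer it to $\varepsilon$, because $L=o(l_0)$. ∎

*Proof of Lemma 2.* The lower bound follows from (B10). Let $a^0$ be the projection of $n$ onto $K_l$. If $v=o(d)$, then $lv=o(\mathcal E)$, and $a^0$ gives the upper bound by (B9).

Now let $f$ be separated. Partition $\{1,\dots,T\}$ into intervals with lengths between $l$ and $3l$. Let $a^1$ be $n$ minus its averages on these intervals. Lemma 1(a) also holds for $n$, by (A4). Thus $a^1$ has sum zero and
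$$|a^1|_*\le C\sqrt{lL}=o(l),\qquad\|a^1-n\|_\infty^2\le CL/l.$$
Let $U^0,U^1$ be the partial sums of $a^0,a^1$. Take the tent sequence with $N=\lceil l^{3/2}L^{-1/2}\rceil$, which is $o(1/v)$. Define
$$U=(1-|\chi|)U^0+|\chi|U^1+(l-|a^1|_*)\chi,\qquad a=\nabla U.$$
Then $|U|\le l$ and $U_0=U_T=0$, so $a\in K_l$. By (A1),
$$\langle a,f\rangle\ge(l-2|a^1|_*)v=lv-o(\mathcal E).$$

Away from the tents, $a_i=a_i^0$. On the at most $CNV$ remaining indices,
$$|a_i-n_i|\le|a^0_i-n_i|+|a^1_i-n_i|+3l/N.$$
The last two terms, restricted to these indices, have squared norm at most
$$CNv\,(L/l+l^2/N^2)=O(v\sqrt{lL})=o(\mathcal E).$$
Hence $\|a-n\|^2\le c_*/l^2+o(\mathcal E)$, and $a$ gives the upper bound. ∎

### B.2 Proof of Theorem 2

Whenever Proposition 2 applies, set $\hat u=\mathcal E/(\lambda v)$. Then
$$\mathcal E=c_*^{1/3}w\hat u^{2/3},\qquad\lambda v=c_*^{1/3}w\hat u^{-1/3}.$$
As $\mathcal E\asymp D^{2/3}\ge w$, the ratio $\hat u$ is bounded away from zero. Since $\tau=o(w)$, (15) becomes
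$$\begin{gathered}\delta/V=1+\hat u+o(\hat u),\qquad B/w=b(\hat u)+o(\hat u^{2/3}),\\ \gamma_k/w=-c_*^{1/3}\hat u^{-1/3}\{\omega_k+(3-2\omega_k)\hat u\}+o(\hat u^{2/3}).\end{gathered}\tag{B11}$$
Also $\gamma_0\to1$.

For $\delta=(1+u)V$, case (a) applies and $\hat u\to u$. This proves (i). It also shows that $Q_H/(Tw^2)\to c_*^{2/3}J_H(u)$ at this budget.

Now consider selected budgets. In part (ii), $B\to0$ by the proof of Theorem 1. In part (iii), $B\to0$ by (4), (B2) and $B\ge-o(1)$. In both parts $\gamma_1=O(w)$ by (B2), so case (b) applies. Comparison with the budgets $(1+u)V$ shows that every finite limit point of $\hat u$ minimizes $J_H$ on $(0,\infty)$.

If $(H,\alpha)=(1,1/2)$, then $J_1(u)=\frac94u^{-2/3}$ has no minimizer. So $\hat u\to\infty$, and (B11) proves (iii).

Otherwise $\hat u$ is bounded, by (B4). Write $J_H(u)=u^{-2/3}(p_0+2p_1u+p_2u^2)$, where $p_0,p_2>0$. Its derivative has the sign of $2p_2u^2+p_1u-p_0$. This quadratic has exactly one positive root $u_H$, so $\hat u\to u_H$.

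At $u=1/2$ the quadratic equals $\frac92\sum_{k\le H}(1-\omega_k)$. Thus $b(u_H)=0$ exactly when $\sum_{k\le H}\omega_k=H$. This sum is less than $1$ for $\alpha<0$, and it increases strictly from $1$ to $2H$ on $[0,1]$. The solution $\alpha_H$ is therefore unique. ∎

### B.3 Proof of Theorem 3

For a square wave with $s=o(T)$, let $a$ agree with $f$ on the first $2ms$ indices and vanish afterwards. Then
$$a\in K_{Am},\qquad\|a-f\|=o(A),\qquad\langle a,f\rangle=Am\,\mathrm{tv}(f)=\{1-o(1)\}A^2.$$
Put $t=d/\mathrm{tv}(f)$. By (A1), $\langle a,\hat f\rangle\le t\langle a,f\rangle$. With (A4), this gives
$$\langle a,g\rangle\ge(\kappa-t)\langle a,f\rangle-CAv.\tag{B12}$$

(i) The vector $\min(t,\kappa)f$ is feasible, so (A3) gives $\Lambda\ge\min(t,\kappa)F$. By (8) and (10),
$$G\le(\kappa-t)_+F+o(1),\qquad|F|\le A\sqrt G+o(1).$$
Hence $\sqrt G\le(\kappa-t)_+A+o(1)$. When $t\le\kappa$, (10) and (B12) give the matching bound $F\ge(\kappa-t)A^2-o(1)$. So, uniformly in $\delta$,
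$$F=(\kappa-t)_+A^2+o(1),\qquad G=(\kappa-t)_+^2A^2+o(1).$$

Equation (7) becomes
$$B=(1+\alpha)A^2\{1-t-B/(1-\alpha)\}_++o(1).$$
The leading term on the right is nonincreasing in $B$, so
$$B=\frac{(1-\alpha)\beta}{1+\beta}(1-t)_++o(1).\tag{B13}$$
For $0\le t\le1$, (8) gives $\Lambda=tF+o(1)$. By (4) and (7),
$$\gamma_1=-(\hat\alpha+t)F+o(1)=-\frac{A^2(1+\alpha\beta)}{(1+\beta)^2}(1-t)(t-t_*)+o(1),\tag{B14}$$
where $t_*=-(\alpha+\beta)/(1+\alpha\beta)\in(0,1)$.

The limit changes sign at $t_*$, and $\gamma_1$ is continuous in $\delta$. So $\gamma_1$ has an exact zero at some $t=t_*+o(1)$. There the $p$-value is $1$, and (B13) gives $\hat\alpha\to-t_*$.

Now let $V/T^{1/4}\to\infty$. We claim that every sequence with $\gamma_1=o(w)$ has $t\to t_*$. Otherwise (B14) gives a subsequence with $t\ge1-o(1)$, and then $B\to0$ by (B13). Proposition 2(b) and (B11) yield
$$\gamma_1/w=-c_*^{1/3}\hat u^{-1/3}\{1+\alpha+(1-2\alpha+o(1))\hat u\}\le-c,$$
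a contradiction. Every selected budget has $\gamma_1=0$, so the claim covers all of them.

For the grid, note that $\mathcal C_\delta=\delta\mathcal C_1$ when $\delta>0$. The fitted vector is therefore $\delta\,\Pi(x/\delta)$, where $\Pi$ is the projection onto $\mathcal C_1$. Since $\Pi$ is nonexpansive and fixes zero,
$$\|r_\delta-r_{\delta'}\|\le2\|x\|\,|\delta-\delta'|/\delta.$$
At the grid point nearest to the zero found above, $\gamma_1=O(1/V)$. This is $o(w)$ when $V/T^{2/5}\to\infty$. Every grid maximizer then has $\gamma_1=o(w)$, and the claim applies again.

(ii) Take the square wave with $A^2=\theta v^{1/3}$ and $s=\lfloor V/(2A)\rfloor$, where $\theta>0$ is a small constant. Then $s=o(T)$, $f\in\mathcal F(V)$ and $\mathrm{tv}(f)=\{1-o(1)\}v$. Also $w+\tau=o(A^2)$.

At $\delta=0$, (7), (10) and (14) give $|B|\le\{1+o(1)\}A^2$. By (13), $|\gamma_1|\le\{\theta^2+o(1)\}w$ there. Hence every selected budget has $|\gamma_1|\le C\theta^2w$, with $C$ independent of $\theta$.

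If $d\ge v/2$, then (11) gives $\Lambda\ge cD^{2/3}$, and (13) gives $|\gamma_1|\ge cw/2$. For small $\theta$, selected budgets therefore have $d<v/2$.

At these budgets $\kappa\to1$, by the proof of Theorem 1(iii). By (B12) and $\|a\|\le A$, we get $G\ge\{1/4-o(1)\}A^2$. The second bound in (12) now gives $B\ge A^2/9=\theta v^{1/3}/9$. ∎

### B.4 Proof of Theorem 4

(i) Suppose $D^{2/3}/(w+\tau)\to\infty$ at $\tilde\delta$ along some sequence. The same then holds at $\tilde\delta/2$, where (B3) gives
$$\gamma_1-\gamma_2=\{2(1-\alpha^2)+o(1)\}\mathcal E>0.$$
This contradicts the definition of $\tilde\delta$. Thus $D^{2/3}\le C(w+\tau)$ at $\tilde\delta$. Since $\tau^{1/2}L\to0$, it follows that $\zeta\le C(\tau+vL)$. There are three cases.

- If $0<\tilde\delta<\bar\delta$, then $\gamma_1=\gamma_2$ by continuity, and (4) gives $B=O(\zeta)$.
- If $\tilde\delta=0$, then (4) gives $B\le C\zeta$. By (7), (8) and (14), $\kappa B=(1+\alpha)G+O(\zeta)$, so also $B\ge-C\zeta$.
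- If $\tilde\delta=\bar\delta$, then $w=o(D^{2/3})$. Hence $D^{2/3}=O(\tau)$, and (B1) gives $B=O(\tau)$.

(ii) Let $R=\min(M/10,1/20)$, $p=v/10$ and $k=\lceil2L\rceil$. Let $\mathcal P$ be the set of laws on $[-R,R]$ with mass at least $1-p$ at zero.

*A scalar construction.* Fix $\eta\in[0,2h]$. For a polynomial $q$ of degree at most $k$ and a standard normal $Z$, put
$$\mathcal Nq(y)=\mathbb Eq(y+\sqrt\eta Z)-q(y)=\sum_{j\ge1}\frac{(\eta/2)^j}{j!}q^{(2j)}(y).$$
Markov's polynomial inequality on $[-R,R]$ states that $\|q'\|_\infty\le(k^2/R)\|q\|_\infty$. As $\mathcal N$ annihilates constants, it gives
$$\|\mathcal Nq\|_\infty\le(e^{\eta k^4/(2R^2)}-1)(\max q-\min q)\le p(\max q-\min q),$$
provided the constant in $h$ is small.

As $\nu,\nu'$ range over $\mathcal P$, the functionals $q\mapsto\int q\,d\nu-\int(q+\mathcal Nq)\,d\nu'$ form a compact convex set. For each $q$, one of them is nonnegative: put the free mass of $\nu$ at a maximizer of $q$, and that of $\nu'$ at a minimizer. By the separation theorem the set contains zero. So there are $\nu,\nu'\in\mathcal P$ such that $\nu$ and $\nu'*N(0,\eta)$ share their first $k$ moments.

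Both laws have $j$th absolute moment at most $(R+\sqrt{\eta j})^j$. For $\sigma^2\ge1/8$, the Hermite expansion of the Gaussian density bounds the $L^1$ distance between $\nu*N(0,\sigma^2)$ and $\nu'*N(0,\sigma^2+\eta)$ by
$$2\sum_{j>k}\frac{(R+\sqrt{\eta j})^j}{\sigma^j\sqrt{j!}}\le2\sum_{j>k}e^{-j}\le2T^{-2}.$$

*Embedding in the series.* Let $\Phi=I-hS$, with $I$ the identity matrix. Under $\alpha=h$ and $f=\phi$, the vector $\Phi x$ has law $N(\phi,I)$. Under $\alpha=0$ and $f=\Phi^{-1}\phi$, it has law $N(\phi,\Phi\Phi^{\mathsf T})$.

Let $y_j$ run through the $3T-2$ vectors $e_i$ and $e_i\pm e_{i+1}$, where the $e_i$ are the coordinate vectors. Both covariance matrices have the form $\sum_j\sigma_j^2y_jy_j^{\mathsf T}$. For $I$, give $e_i\pm e_{i+1}$ weight $1/8$. For $\Phi\Phi^{\mathsf T}$, raise the weight of $e_i-e_{i+1}$ by $h$. In each case choose the weights of the $e_i$ to match the diagonal. All weights are at least $1/8$, and corresponding weights differ by at most $2h$.

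Take $\phi=\sum_j\theta_jy_j$ with independent $\theta_j$. Draw $\theta_j$ from the scalar construction, using $\nu'$ under the hypothesis with the larger weight and $\nu$ under the other. Under both hypotheses, $\Phi x$ is distributed as the same linear function of $3T-2$ independent scalar mixtures. The two laws of $x$ are therefore within total variation distance $3/T$.

The operator norms of $\Phi^{-1}$ on $\ell_1$ and $\ell_\infty$ are at most $2$. Under either prior, $\|f\|_\infty\le10R\le M$ and $\mathbb E\,\mathrm{TV}(f)\le20TpR\le V/10$. So $f\in\mathcal F(V)$ with probability at least $9/10$. The two worst-case error probabilities thus sum to at least $1-3/T-1/5$, and the larger exceeds $1/3$ for large $T$. ∎
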